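# Steady States of a Stratified Population on a Network: A Characterization by Submodular Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to uniform approximation, every way in which the steady state of a stratified population can depend on its initial state under the dynamics SSD, NBRD and NRPM of Mandal and Tallapragada. Cumulative payoffs are smooth and strictly concave. The population starts on $n$ source nodes of a network of arbitrary finite size, and its steady state is observed through the totals in $m$ regions. A map is a uniform limit of such responses if and only if it satisfies one explicit inequality for each submodular function on each finite set of initial states. Quadratic payoffs suffice. Moreover, any three such maps can be approximated on a single network, one by each dynamics. We obtain the corresponding characterization of the steady state social utility under a normalization of the payoffs. With four sources, the inequalities are already strictly stronger than order preservation and conservation of mass.

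## I. Introduction

When agents can revise their choices only along the edges of a network, a population game may have a continuum of Nash equilibria. The initial state decides which one is reached. A planner therefore needs to understand the map from initial states to steady states. Which laws does this map obey on every network? Which maps can be produced by designing the network? What does the outcome for selfish agents imply about the outcome for coordinated agents? We answer these questions up to uniform approximation.

### A. Literature Survey

Population dynamics [3] with a graph of permitted revisions are used in distributed optimization and control [4]. Mandal and Tallapragada [1] introduced stratified populations and three dynamics with increasing coordination: *stratified Smith dynamics* (SSD), *nodal best response dynamics* (NBRD) and *network restricted payoff maximization* (NRPM). They proved convergence to the set of Nash equilibria. In [2], they gave a sufficient condition for a unique equilibrium and bounded the steady state social utility in terms of the initial state. They also showed by simulation that coordination can lower this utility.

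The known general law for order preserving, conservative systems is $\ell_1$ contraction, which compares two trajectories. See Crandall and Tartar [5] and, for flow networks, Como, Lovisari and Savla [6]. The inequalities proved here compare any number of trajectories.

Our combinatorial tools come from circuit complexity. Razborov [9] studied submodular complexity measures, including one based on matrix rank. Such measures give lower bounds for comparator circuits [10]. The closest earlier result is the duality of Robere and Zuiddam [11] between submodular measures and amortized or catalytic Boolean comparator circuits. Related Farkas certificates appear in Seshadhri and Vondrák [12] and in Bhaskar and Kumar [13], who also reduce to a sublattice. Lemma IV.2 adapts these ideas to conserved real quantities. Those works do not concern population dynamics.

### B. Contribution

We prove the following under the payoff assumption of [1], [2].

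1. Every submodular function gives a Lyapunov function for finite collections of trajectories. It is valid on all networks and for all three dynamics (Theorem III.3).
2. The resulting inequalities are complete. Any three maps that satisfy them are approximated uniformly by the steady state responses of SSD, NBRD and NRPM on one connected network with quadratic payoffs (Theorem IV.6).
3. The same inequalities characterize the uniform limits of steady state social utilities of normalized networks (Theorem V.2). Without normalization, any three continuous functions on the simplex can be approximated (Corollary V.3).

The networks we construct have auxiliary nodes that are initially empty. We do not bound their number or the range of the payoff coefficients.

### C. Organization

Section II recalls the model. Section III establishes the inequalities and Section IV proves their converse. Section V treats the social utility. Appendix A compares the inequalities with order preservation, and Appendix B contains the proofs.

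### D. Notation and Definitions

We write $[k]=\{1,\dots,k\}$ and $[y]_+=\max\{y,0\}$. The $\ell_1$ norm is $|x|$, the indicator vector of $S$ is $\mathbf 1_S$, and $\mathcal D^n=\{x\in\mathbb R^n_+:|x|\le1\}$. Given states $x^1,\dots,x^k$, the *profile* of coordinate $i$ is $\vec x_i=(x_i^1,\dots,x_i^k)$. We use the arrow in the same way for any quantity that depends on the state.

A function $\varphi:2^{[k]}\to\mathbb R$ is *submodular* if $\varphi(S\cup S')+\varphi(S\cap S')\le\varphi(S)+\varphi(S')$ for all $S,S'$. We always require $\varphi(\varnothing)=0$. Its *Lovász extension* is
$$\hat\varphi(v)=\int_0^\infty\varphi(\{\alpha:v^\alpha>y\})\,dy,\qquad v\in\mathbb R^k_+ .$$

An ordering $\pi$ of $[k]$ has the *greedy vector* $\gamma_\pi^\alpha=\varphi(S\cup\{\alpha\})-\varphi(S)$, where $S$ is the set of indices preceding $\alpha$. By the greedy theorem [7], [8],
$$\hat\varphi(v)=\max_\pi\langle\gamma_\pi,v\rangle, \tag{1}$$
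and every $\pi$ that lists the entries of $v$ in nonincreasing order attains the maximum. Thus $\hat\varphi$ is continuous, positively homogeneous and subadditive.

If $h(0)=0$ and both $h(y)$ and $y-h(y)$ are nondecreasing, then, applying $h$ entrywise,
$$\hat\varphi(h(v))+\hat\varphi(v-h(v))=\hat\varphi(v), \tag{2}$$
because one ordering sorts all three vectors. For $\xi\in\mathbb R^k$, we write $\gamma(\xi)$ for the greedy vector of the ordering by decreasing $\xi$, with ties broken by index.

## II. Preliminaries

A *network* is a finite undirected graph with a cumulative payoff $p_i:[0,1]\to\mathbb R$ at each node. The *payoff density* is $u_i=p_i'$. We assume throughout:

**(A1)** Each $p_i$ is twice continuously differentiable and strictly concave.

Let $\mathcal N^i$ be the set of neighbors of $i$, and let $\overline{\mathcal N}^i=\mathcal N^i\cup\{i\}$. A *state* is a nonnegative vector $x$ of total mass at most one. Its *social utility* is $U(x)=\sum_i[p_i(x_i)-p_i(0)]$. It is a *Nash equilibrium* if $u_i(x_i)\ge u_j(x_j)$ whenever $x_i>0$ and $j\in\mathcal N^i$.

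SSD is given by
$$\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij}),\qquad \delta_{ij}=\int_0^{x_i}[u_j(x_j)-u_i(y)]_+\,dy .$$

In the other two dynamics, node $i$ allocates amounts $d_{ij}\ge0$ to the nodes $j\in\overline{\mathcal N}^i$, with $\sum_jd_{ij}=x_i$. Then
$$\dot x=z-x,\qquad z_j=\sum_i d_{ij}.$$

- In NBRD, each node $i$ maximizes $p_i(d_{ii})+\sum_{j\in\mathcal N^i}p_j(x_j+d_{ij})$. We set $q_{ii}=d_{ii}$ and $q_{ij}=x_j+d_{ij}$ for $j\ne i$.
- In NRPM, the whole allocation maximizes $U(z)$. We set $q_{ij}=z_j$.

In both cases, optimality gives
$$d_{ij}>0\ \Longrightarrow\ u_j(q_{ij})=\eta_i:=\max_{l\in\overline{\mathcal N}^i}u_l(q_{il}). \tag{3}$$
The optimal $d$ in NBRD and the optimal $z$ in NRPM are unique. By the maximum theorem, they are continuous in $x$.

**Theorem II.1** *(Convergence to the Nash set [1], [2]).* Each of the three dynamics has a unique solution for all $t\ge0$ from every state. Its equilibria are exactly the Nash equilibria, and every solution approaches the set of Nash equilibria. •

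We allow disconnected networks, to which this theorem applies componentwise. We also use Nagumo's theorem [14]: for a continuous vector field with unique solutions, a polytope is positively invariant if the field lies in its tangent cone at each of its points.

**Lemma II.2** *(Capacities).* For $c\in\mathbb R$, let
$$\kappa_i=\max\big(\{0\}\cup\{y\in[0,1]:u_i(y)\ge c\}\big).$$
The set of states with $x\le\kappa$ is positively invariant under each dynamics. On this set, $d_{ij}\le\kappa_j$ under NBRD and NRPM. •

### A. Problem Setup

An *$(n,m)$-network* has $n$ distinct *source* nodes, and each of its nodes carries a label in $[m]$. We identify $x\in\mathcal D^n$ with the state that puts $x_i$ on source $i$ and leaves all other nodes empty.

Let $D$ range over the three dynamics. We write $\Phi_D(x)$ for the limit of the solution from $x$, whose existence is part of Corollary III.4. The *response* $R_D(x)\in\mathbb R^m_+$ lists the total mass of $\Phi_D(x)$ under each label. The *steady state social utility* is $\overline U_D(x)=U(\Phi_D(x))$.

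Our problem is to find all uniform limits of the triples $(R_D)$ and $(\overline U_D)$ as the network varies.

## III. Submodular Contraction

**Definition III.1** *(Admissible map).* Let $K\subseteq\mathcal D^n$. A map $f:K\to\mathbb R^m_+$ is *admissible* if
$$\sum_{j=1}^m\hat\varphi\big(f_j(x^1),\dots,f_j(x^k)\big)\le\sum_{i=1}^n\hat\varphi\big(x_i^1,\dots,x_i^k\big) \tag{4}$$
for all $k$, all $x^1,\dots,x^k\in K$ and all submodular $\varphi$ on $[k]$. •

Taking $k=1$ and $\varphi(\{1\})=\pm1$ gives $|f(x)|=|x|$. Taking $k=2$, with $\varphi(\{1\})=1$ and $\varphi=0$ elsewhere, gives
$$\sum_j[f_j(x)-f_j(x')]_+\le\sum_i[x_i-x_i']_+ .$$
So admissible maps conserve mass, preserve order and are nonexpansive in $\ell_1$. By (1), they form a convex set that is closed under pointwise limits.

One lemma handles all three dynamics.

**Lemma III.2** *(Exchange inequality).* Let $\varphi$ be submodular and let $\xi,\zeta,d\in\mathbb R^k$. Suppose that $d^\alpha\ge d^\beta$ whenever $\xi^\alpha\ge\xi^\beta$ and $\zeta^\alpha\le\zeta^\beta$, with at least one of the last two inequalities strict. Then $\langle\gamma(\zeta),d\rangle\le\langle\gamma(\xi),d\rangle$. •

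**Theorem III.3** *(Submodular Lyapunov functions).* Let $x^1(t),\dots,x^k(t)$ be solutions of one of SSD, NBRD and NRPM on a common network. For every submodular $\varphi$, the function $\sum_i\hat\varphi(\vec x_i(t))$ is nonincreasing. •

**Corollary III.4** *(Steady state maps are admissible).* Every solution converges to a single Nash equilibrium. The maps $\Phi_D$ and $R_D$ are admissible. •

The proofs are in Appendix B-A.

**Remark III.5** *(Other flow networks).* For SSD, the proof of Theorem III.3 uses only that $\delta_{ij}$ is a function of $(x_i,x_j)$ that is nondecreasing in $x_i$ and nonincreasing in $x_j$. The theorem therefore holds for nonnegative solutions of every closed flow network with this property. An example is the ordinary Smith dynamics on a graph, $\delta_{ij}=x_i[u_j(x_j)-u_i(x_i)]_+$. •

## IV. Realization of Steady State Maps

The converse has three steps. We approximate an admissible map by an abstract circuit, implement each gate in a network, and build a network that sends the population to a different circuit under each dynamics. All proofs are in Appendix B-B.

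### A. Overflow Circuits

**Definition IV.1** *(Overflow circuit).* A *circuit* starts with $n$ registers containing $x_1,\dots,x_n$ and applies finitely many gates. A *gate* with threshold $\theta\in(0,1]$ consumes a fixed nonempty set of registers, of total content $\sigma$. It creates two registers containing $\min\{\sigma,\theta\}$ and $[\sigma-\theta]_+$. The final registers carry labels in $[m]$, and $C(x)$ lists the total content under each label. •

Every circuit is admissible, by subadditivity and (2). On two registers with contents in $\{0,\theta\}$, a gate with threshold $\theta$ computes their maximum and minimum.

**Lemma IV.2** *(Circuit synthesis).* Let $f$ be admissible on a finite set of nonzero states $x^1,\dots,x^k$, and let $0<\delta<1$. There is a circuit $C$ with $|C(x^\alpha)-f(x^\alpha)|\le2\delta$ for all $\alpha$. •

### B. Implementing a Gate

**Definition IV.3** *(Holders and stored states).* A node $i$ is a *holder with limit* $\theta_i\in(0,1]$ if $u_i(\theta_i)\ge u_j(0)$ for all $j\in\mathcal N^i$. A state is *stored* if it is supported on holders and respects their limits. •

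Holders will play the role of registers. Fix a network, a nonempty set $I$ of holders, a threshold $\theta\in(0,1]$, and a number $A\ge\max\{0,\max_iu_i(0)\}$. For $w>0$, extend the network by the following nodes.

| New node | Payoff density | Neighbors |
|---|---|---|
| valve $v_s$, for each $s\in I$ | $A+1-y/w$ | $s$ and $b$ |
| basin $b$ | $A+4-y$ | all $v_s$, and $r$ |
| spillway $r$ | $A+4-\theta-y$ | $b$ and $o$ |
| outlet $o$ | $A+6-y$ | $r$ |

Then $b$ and $o$ are holders with limits $\theta$ and $1$, and holders outside $I$ remain holders. Let $\Phi^w_D$ be the steady state map of the extended network.

For a stored state $\bar x$ of the old network, put $\sigma=\sum_{s\in I}\bar x_s$. Let $G\bar x$ be the stored state obtained by emptying $I$ and placing $\min\{\sigma,\theta\}$ on $b$ and $[\sigma-\theta]_+$ on $o$.

**Lemma IV.4** *(Gate implementation).* For each $D$ and each stored state $\bar x$ of the old network:

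1. $\Phi_D^w(\bar x)=G\bar x$ for every $w>0$.
2. If all sources have density $-y$ and $x\in\mathcal D^n$, then
$$\limsup_{w\to0}|\Phi^w_D(x)-G\bar x|\le|\Phi_D(x)-\bar x|. \quad\bullet$$

The second part expresses that the old network settles before narrow valves have passed appreciable mass.

### C. Separating the Three Dynamics

**Lemma IV.5** *(Selector).* For every $\delta>0$, there is a network with quadratic payoffs, one source of density $-y$, and three distinct holders $o_D$ of limit $1$, with the following property. For each $D$ and each initial source mass $\rho\in[0,1]$, the steady state under $D$ is within $\delta$ of the state with mass $\rho$ on $o_D$. •

The selector offers three routes. SSD favors a very narrow route to a very high payoff, NBRD favors a short route, and NRPM favors a wider but much longer one.

We can now state the main result.

**Theorem IV.6** *(Characterization of steady state responses).* Let $K\subseteq\mathcal D^n$ be nonempty, and let $f_{\rm SSD},f_{\rm NBRD},f_{\rm NRPM}:K\to\mathbb R^m_+$. The following are equivalent.

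1. Each $f_D$ is admissible.
2. For every $\varepsilon>0$, there is one $(n,m)$-network such that
$$\sup_{x\in K}|R_D(x)-f_D(x)|\le\varepsilon\quad\text{for all three }D.$$

The network can be chosen connected and with quadratic payoffs. •

Thus the three dynamics have the same set of approximable responses. Knowing two of the responses places no further closed constraint on the third.

The gate construction also shows that Theorem III.3 lists all Lyapunov functions of its type.

**Corollary IV.7** *(Completeness of the Lyapunov functions).* Fix $D$, and let $E:[0,1]^k\to\mathbb R$ be continuous with $E(0)=0$. Then $\sum_iE(\vec x_i(t))$ is nonincreasing for all $k$-tuples of solutions on all networks if and only if $E=\hat\varphi$ for a submodular $\varphi$. •

## V. Steady State Social Utility

Replacing every $u_i$ by $\lambda u_i+c$, with $\lambda>0$, rescales time in SSD and does not affect NBRD or NRPM. Steady states are unchanged, so a statement about utilities requires a choice of scale.

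**Definition V.1** *(Normalized network and admissible utility).* A network is *normalized* if $u_i(0)\le1$ at all nodes and $u_i(1)\ge0$ at all sources. A function $g:K\to\mathbb R$ is an *admissible utility* if $x\mapsto(g(x),|x|-g(x))$ is an admissible map into $\mathbb R^2_+$. •

Every network can be normalized by such an affine change. By Lemma II.2 with $c=0$, a population starting on the sources then occupies only strata with densities in $[0,1]$.

**Theorem V.2** *(Characterization of steady state social utilities).* Let $K\subseteq\mathcal D^n$ be nonempty. A triple of functions $g_D:K\to\mathbb R$ is a uniform limit of triples $(\overline U_D)$ of normalized networks if and only if each $g_D$ is an admissible utility. Connected networks with quadratic payoffs suffice. •

**Corollary V.3** *(Arbitrary effect of coordination).* Let $g_{\rm SSD},g_{\rm NBRD},g_{\rm NRPM}$ be continuous functions on the simplex $\{x\in\mathcal D^n:|x|=1\}$, and let $\varepsilon>0$. There is a connected network with quadratic payoffs, not necessarily normalized, such that $|\overline U_D-g_D|\le\varepsilon$ on the simplex for all three $D$. •

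The proofs are in Appendix B-C. In particular, the examples of harmful coordination in [2] are part of a general phenomenon. Given finitely many initial states in the simplex and an arbitrary strict ranking of the three dynamics at each, one network produces all these rankings.

**Remark V.4** *(Sharp bounds from observations).* Suppose that $\overline U_D$ has been measured at $x^1,\dots,x^{k-1}$ on an unknown normalized network. Let $J$ be the set of values at a new state $x^k$ that extend the data to an admissible utility on these $k$ states.

The submodular functions on $[k]$ form a finitely generated cone. By (1), $J$ is therefore a compact interval defined by finitely many linear inequalities. Theorem V.2 says that $J$ contains the true value. It also says that every point of $J$ is approached by normalized networks that fit the data arbitrarily well. •

## VI. Conclusion

The inequalities (4) describe the closure of the set of steady state responses of a stratified population, and of the normalized steady state social utilities. They are the same for all three levels of coordination, and the three responses can be prescribed independently.

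Two questions remain open. The first is how large a network must be to achieve a given accuracy. The second is whether order preservation and conservation imply (4) on $\mathcal D^3$. Appendix A shows that they do on $\mathcal D^2$ and do not on $\mathcal D^4$.

## Appendix A: Examples and Analysis

### A. With Two Sources, Order Preservation and Conservation Suffice

We show that every order preserving $f:\mathcal D^2\to\mathbb R^m_+$ with $|f(x)|=|x|$ is admissible.

Fix $x^1,\dots,x^k$ and $\varphi$. Let $\Gamma=\Gamma_1\times\Gamma_2$, where $\Gamma_i=\{0,x_i^1,\dots,x_i^k\}$. For $W\subseteq\Gamma$, put $\varphi[W]=\varphi(\{\alpha:x^\alpha\in W\})$. Let $Q_y=\{y'\in\Gamma:y'\ge y\}$. Möbius inversion gives a signed measure $\lambda$ on $\Gamma$ with $\lambda(Q_y)=\varphi[Q_y]$ for all $y$. It vanishes outside $\mathcal D^2$, since $\varphi[Q_y]=0$ there.

Let $W\subseteq\Gamma$ be upward closed, with minimal elements $y^1,\dots,y^r$ sorted by first coordinate. Writing $\vee$ for the coordinatewise maximum, we have
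$$(Q_{y^1}\cup\dots\cup Q_{y^l})\cap Q_{y^{l+1}}=Q_{y^l\vee y^{l+1}}.$$
Submodularity and induction on $l$ give $\varphi[W]\le\lambda(W)$.

Apply this to the upward closure of $\{y\in\Gamma\cap\mathcal D^2:f_j(y)>s\}$. Since $f$ preserves order, taking the closure adds no point of $\mathcal D^2$. Integrating over $s$ and summing over $j$ gives
$$\sum_j\hat\varphi(\vec f_j)\le\sum_y\lambda(y)(y_1+y_2)=\hat\varphi(\vec x_1)+\hat\varphi(\vec x_2).$$
The equality holds because each set $\{y\in\Gamma:y_i>s\}$ is empty or of the form $Q_{y'}$.

### B. With Four Sources, They Do Not

Consider the six states that put mass $1/2$ on each of two out of four sources, indexed by those pairs. Let $P=\{12,23,34\}$ and $P'=\{13,14,24\}$. Define the *gap* of a function $g$ as $\min_Pg-\max_{P'}g$.

Write $\wedge$ for minimum and $\vee$ for maximum. The function
$$g^*(x)=(x_1\wedge x_2)\vee(x_2\wedge x_3)\vee(x_3\wedge x_4)$$
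has gap $1/2$, and $(g^*,|x|-g^*)$ preserves order and mass on $\mathcal D^4$. However, **the largest gap of an admissible utility is exactly $1/3$**.

For the upper bound, associate with each pair the complementary edge of the complete graph $K_4$. Let $\varphi(S)$ be the size of a largest forest among the edges associated with $S$. This is a matroid rank function, so it is submodular. The three states that occupy a given source correspond to a triangle. Hence the right side of (4) is $4\cdot\frac12\cdot2=4$.

The left side for $(g,1-g)$ is
$$\int_0^1\big[\varphi(\{g>y\})+\varphi(\{g\le y\})\big]\,dy .$$
The integrand is always at least $3$. It equals $6$ inside the gap, because $P$ and $P'$ both correspond to spanning trees. So $3+3\cdot\text{gap}\le4$.

For the lower bound, consider the six functions
$$\begin{gathered}(x_1\wedge x_2)\vee(x_3\wedge x_4),\qquad x_2\wedge(x_1\vee x_3),\qquad x_3\wedge(x_2\vee x_4),\\ (x_1\vee x_3)\wedge(x_2\vee x_4),\qquad 1-\big(x_4\wedge(x_1\vee x_2)\big),\qquad 1-\big(x_1\wedge(x_3\vee x_4)\big).\end{gathered}$$
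Each uses every source at most once. On the six states, each is therefore an output of a circuit with thresholds $1/2$. Up to constants, they are half the indicators of the six sets that differ from $P$ in one pair. Their average is admissible and has gap $\frac12(\frac56-\frac16)=\frac13$.

### C. No Fixed Number of Initial States Suffices

For each $k$, we construct a map that is not admissible although its restriction to any $k$ states is. We use Razborov's rank measure [9].

Choose $r\ge1$ with $2^r>2rk^2$, and let $B=\{0,1\}^r$. Let $M$ be the real $B\times B$ matrix with zeros on the diagonal and ones elsewhere. It is nonsingular. Cover $B\times B$ by $n=2^r+2r$ rectangles $B_i\times B_i'$:

- the $2^r$ diagonal cells, on which $M$ has rank $0$;
- the $2r$ sets $\{b:b_l=e\}\times\{b':b'_l\ne e\}$, for $l\in[r]$ and $e\in\{0,1\}$, on which $M$ has rank $1$.

For $b\in B$, define two states by
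$$x^b_i=\tfrac1n\mathbf 1\{b\in B_i\},\qquad \tilde x^b_i=\tfrac1n\mathbf 1\{b\notin B'_i\}.$$
These states are all distinct. Set $g(x^b)=1/(nk^2)$ and $g(\tilde x^b)=0$.

For a set $S$ of these states, let $\varphi(S)$ be the rank of the submatrix of $M$ with rows $\{b:x^b\in S\}$ and columns $\{b:\tilde x^b\notin S\}$. Assign row $b$ of $M$ to $x^b$ and the $b$th unit vector to $\tilde x^b$. Then $\varphi(S)$ is the rank of the vectors assigned to $S$, minus the number of states $\tilde x^b$ in $S$. So $\varphi$ is submodular.

The right side of (4) is $2r/n$. Since $\varphi\ge0$, the left side for $(g,|x|-g)$ is at least $\hat\varphi(\vec g)=2^r/(nk^2)$. Thus (4) fails.

Now take any $k$ of the states, adding one if necessary so that both kinds occur. There are at most $k^2$ pairs $(x^b,\tilde x^{b'})$ among them. Split each source into $k^2$ equal registers. Assign to each pair its own register $y_{bb'}$, taken from a source whose rectangle contains $(b,b')$. On the chosen states, $g=\max_b\min_{b'}y_{bb'}$. A circuit computes this expression, so the restriction is admissible.

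## Appendix B: Proofs

### A. Proofs of the Results on Capacities and Submodular Contraction

**1) Proof of Lemma II.2.** Let $x\le\kappa$, so that $u_i(x_i)\ge c$ at every occupied node. We check Nagumo's condition.

For SSD, suppose $x_j=\kappa_j$. If $\kappa_j=1$, all other nodes are empty. Otherwise $u_j(x_j)\le c$. In either case $j$ has no inflow.

For NBRD, if $d_{ij}>0$, then (3) gives $u_j(q_{ij})\ge u_i(d_{ii})\ge u_i(x_i)\ge c$. Hence $d_{ij}\le q_{ij}\le\kappa_j$, and $j$ has no inflow when $x_j=\kappa_j$.

For NRPM, suppose that $J=\{j:z_j>\kappa_j\}$ is nonempty. If $d_{ij}>0$ and $j\in J$, then $u_i(z_i)\le u_j(z_j)<c$. Node $i$ is occupied, so $u_i(\kappa_i)\ge c$, and hence $i\in J$. It follows that $\sum_Jz_j\le\sum_Jx_i\le\sum_J\kappa_i$, a contradiction. Thus $z\le\kappa$, which gives both claims. ∎

**2) Proof of Lemma III.2.** Transform the ordering of $\xi$ into that of $\zeta$ by swapping adjacent pairs on which the two orderings disagree. Consider a swap that moves $\alpha$ behind $\beta$. Then $\xi^\alpha\ge\xi^\beta$ and $\zeta^\alpha\le\zeta^\beta$. At least one inequality is strict, because both orderings break ties in the same way. Hence $d^\alpha\ge d^\beta$.

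Let $S$ be the set of indices preceding the pair. The swap changes the inner product of the greedy vector with $d$ by
$$\big[\varphi(S\cup\{\alpha\})+\varphi(S\cup\{\beta\})-\varphi(S)-\varphi(S\cup\{\alpha,\beta\})\big](d^\beta-d^\alpha)\le0 .$$
Summing over the swaps proves the lemma. ∎

**3) Proof of Theorem III.3.** Put $V(t)=\sum_i\hat\varphi(\vec x_i(t))$. Each summand is Lipschitz, so all are differentiable at almost every $t$. Fix such a $t>0$. By (1), the function $s\mapsto\hat\varphi(\vec x_i(s))-\langle\gamma(\vec x_i(t)),\vec x_i(s)\rangle$ is minimized at $s=t$. Therefore
$$\dot V=\sum_i\langle\gamma(\vec x_i),\dot{\vec x}_i\rangle .$$

*SSD.* Grouping terms by arcs gives
$$\dot V=\sum_i\sum_{j\in\mathcal N^i}\langle\gamma(\vec x_j)-\gamma(\vec x_i),\vec\delta_{ij}\rangle .$$
The flow $\delta_{ij}$ is nondecreasing in $x_i$ and nonincreasing in $x_j$. So each term is nonpositive by Lemma III.2.

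*NBRD.* Here $\dot V=\sum_j\langle\gamma(\vec x_j),\vec z_j\rangle-V$. For $j\in\overline{\mathcal N}^i$, we apply Lemma III.2 with $\xi=-\vec\eta_i$, $\zeta=\vec x_j$ and $d=\vec d_{ij}$.

To check its hypothesis, suppose that $\eta_i^\alpha\le\eta_i^\beta$ and $x_j^\alpha\le x_j^\beta$, but $d_{ij}^\beta>d_{ij}^\alpha$. Then $q_{ij}^\beta>q_{ij}^\alpha$, and (3) gives the contradiction
$$\eta_i^\beta=u_j(q_{ij}^\beta)<u_j(q_{ij}^\alpha)\le\eta_i^\alpha .$$
Summing the conclusion of the lemma over $i,j$ and using (1), we obtain
$$\sum_j\langle\gamma(\vec x_j),\vec z_j\rangle\le\sum_i\langle\gamma(-\vec\eta_i),\vec x_i\rangle\le V .$$

*NRPM.* The same formula for $\dot V$ holds. Choose an optimal allocation at each of the $k$ states, and take $\xi=-\vec\eta_i$, $\zeta=\vec z_j$ and $d=\vec d_{ij}$.

Suppose that $\eta_i^\alpha\le\eta_i^\beta$ and $z_j^\alpha\le z_j^\beta$, with one inequality strict. If $d_{ij}^\beta>0$, then
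$$\eta_i^\beta=u_j(z_j^\beta)\le u_j(z_j^\alpha)\le\eta_i^\alpha\le\eta_i^\beta ,$$
which forces equality in both. Hence $d_{ij}^\beta=0\le d_{ij}^\alpha$, and the lemma applies. Together with (1), it gives
$$\sum_j\langle\gamma(\vec x_j),\vec z_j\rangle\le\sum_j\langle\gamma(\vec z_j),\vec z_j\rangle\le\sum_i\langle\gamma(-\vec\eta_i),\vec x_i\rangle\le V .$$

In all three cases, $\dot V\le0$ almost everywhere. ∎

**4) Proof of Corollary III.4.** By compactness and Theorem II.1, a solution has a limit point $\bar x$ that is an equilibrium. By Theorem III.3 with $k=2$, the distance $|x(t)-\bar x|$ is nonincreasing. So it tends to zero.

Letting $t\to\infty$ in Theorem III.3 shows that $\Phi_D$ is admissible. Initially empty nodes contribute nothing to the right side of (4), and summing coordinates by label cannot increase the left side. Hence $R_D$ is admissible. ∎

### B. Proofs of the Results on Realization

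**1) Proof of Lemma IV.2.** Let $\mathcal L$ consist of the sets $S\subseteq[k]$ such that $\alpha\in S$ and $x^\beta\ge x^\alpha$ imply $\beta\in S$. It is closed under union and intersection. For nonempty $S$, let $\mu_0(S)$ be the total length, summed over $i$, of the set of levels $y\ge0$ at which $\{\alpha:x_i^\alpha>y\}=S$. Define $\mu_1$ in the same way from the profiles $\vec f_j$.

Both vectors are supported on $\mathcal L$, since $f$ preserves order. Inequality (4) reads $\langle\varphi,\mu_1-\mu_0\rangle\le0$.

*Step 1: duality.* Every submodular $\psi$ on $\mathcal L$ with $\psi(\varnothing)=0$ extends to a submodular function on $2^{[k]}$. Indeed, choose $L$ so large that $\psi_L(S)=\psi(S)+L\,\#S$ is nondecreasing on $\mathcal L$. Let $\overline S$ be the smallest member of $\mathcal L$ containing $S$. Then $\psi_L(\overline S)-L\,\#S$ is such an extension, because
$$\overline{S\cup S'}=\overline S\cup\overline{S'},\qquad \overline{S\cap S'}\subseteq\overline S\cap\overline{S'}.$$

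Therefore $\langle\psi,\mu_1-\mu_0\rangle\le0$ for all such $\psi$. By Farkas' lemma, there are $c_{SS'}\ge0$ with
$$\mu_1-\mu_0=\sum c_{SS'}\,(e_{S\cup S'}+e_{S\cap S'}-e_S-e_{S'}). \tag{5}$$
Here the sum is over incomparable pairs in $\mathcal L$, the $e_S$ are unit vectors, and $e_\varnothing=0$.

*Step 2: available operations.* Call a register with profile $\lambda\mathbf 1_S$ an *amount $\lambda$ of $S$*. Registers with zero profile are ignored. Gates can perform the following operations.

- They can slice a source into its level sets. The successive thresholds are the gaps between the distinct values in its profile, starting from zero. Slicing all sources produces the stock $\mu_0$.
- They can split an amount of $S$, or merge amounts of the same $S$ using threshold $1$.
- With threshold $\lambda$, they can turn amounts $\lambda$ of $S$ and of $S'$ into amounts $\lambda$ of $S\cup S'$ and of $S\cap S'$. We call this *uncrossing*.

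*Step 3: a reserve.* The uncrossings in (5) may require sets that are not in stock. To supply them, set aside $\delta\mu_0$.

Since $x^\alpha\ne0$, the set $\{\beta:x^\beta\ge x^\alpha\}$ is the intersection of the sets $\{\beta:x_i^\beta\ge x_i^\alpha\}$ over the $i$ with $x_i^\alpha>0$. These sets lie in the support of $\mu_0$. Every nonempty member of $\mathcal L$ is a union of such intersections.

Uncrossing less than the available amounts of two sets keeps both in stock and adds their union and intersection. So finitely many gates turn $\delta\mu_0$ into a reserve $\nu$ that is strictly positive on $\mathcal L\setminus\{\varnothing\}$.

*Step 4: conversion.* Choose an integer $N\ge1$ with $2\sum c_{SS'}\le N\min_S\nu(S)$. In each of $N$ rounds, perform every uncrossing in (5) in the amount $(1-\delta)c_{SS'}/N$. After $l$ rounds the stock is
$$\nu+(1-\delta)\big[(1-l/N)\mu_0+(l/N)\mu_1\big]\ge\nu .$$
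A round withdraws at most $\min_S\nu(S)$ in total, so every round is feasible.

The final stock is $\nu+(1-\delta)\mu_1$. Split its second part according to the contribution of each $\vec f_j$ to $\mu_1$, and give that contribution label $j$. Give the reserve label $1$. By conservation, the output at $x^\alpha$ is $(1-\delta)f(x^\alpha)$ plus mass $\delta|x^\alpha|$ under label $1$. The error is at most $2\delta$. ∎

**2) Proof of Lemma IV.4.** The ranges of the densities show that nothing flows from $b$ to a valve or from $o$ to $r$. Under NBRD and NRPM, each valve allocates all its mass to $b$, and $r$ allocates all its mass to $o$.

*Part 1.* Let $Z$ be the polytope of states satisfying

- (a) $|x|=|\bar x|$, and $x_i=\bar x_i$ at all old nodes outside $I$;
- (b) $x_s+x_{v_s}\le\bar x_s$ for $s\in I$;
- (c) $x_r+x_o\le[\sigma-\theta]_+$.

It contains $\bar x$. We show that it is positively invariant.

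Two holders cannot be adjacent, since that would give $u_i(\theta_i)\ge u_j(0)>u_j(\theta_j)\ge u_i(0)$. So on $Z$, every occupied old node $i$ is a holder with $x_i\le\theta_i$, and its old neighbors are empty. Under SSD, it sends nothing to them.

Under NBRD and NRPM, such a node receives nothing from other nodes, so $q_{ii}\le\theta_i$. An allocation $d_{ij}>0$ to an old neighbor would give
$$u_j(q_{ij})<u_j(0)\le u_i(\theta_i)\le u_i(q_{ii}),$$
contradicting (3). Thus no old edge carries flow, and the field respects (a) and (b).

If (c) is tight, then $I$, the valves and $b$ together contain $\min\{\sigma,\theta\}$. Hence $x_b\le\theta$ and $q_{bb}\le\theta$. The same argument shows that nothing flows from $b$ to $r$. By Nagumo's theorem, $Z$ is positively invariant.

The limit from $\bar x$ is therefore a Nash equilibrium in $Z$. The valves and $r$ are empty there, since each has a strictly better neighbor. Each $s\in I$ is then empty because $u_{v_s}(0)>A$. Also $x_b\le\theta$ because $r$ is empty. Now $x_b+x_o=\sigma$ and (c) identify the limit as $G\bar x$.

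*Part 2.* Let $x^w(t)$ and $x(t)$ be the solutions from $x$ in the new and old networks. Fix $T$. We first show that $x^w(T)$ tends to $x(T)$, extended by zeros, as $w\to0$.

By Lemma II.2 with $c=-1$, each new valve contains at most $(A+2)w$. Its flow to $b$ is at most $A+5$ times its content. So the new nodes contain mass $O(w)$ on $[0,T]$.

Let $\xi^w$ denote the old coordinates of $x^w$, and let $F$ be the old vector field. We claim that, uniformly on $[0,T]$,
$$\xi^w(t)=x+\int_0^tF(\xi^w(\tau))\,d\tau+o(1). \tag{6}$$

For SSD, the flow functions on old edges are unchanged. The net mass that has passed from $s$ to $v_s$ by time $t$ is $x^w_{v_s}(t)+\int_0^t\delta_{v_sb}=O(w)$. This gives (6).

For NBRD and NRPM, Lemma II.2 gives $d_{sv_s}=O(w)$, and the valves allocate nothing to old nodes. In NBRD, the rest of the allocation of $s$ is its optimal allocation in the old network after $\xi^w_s$ is reduced by $d_{sv_s}$. The other old nodes solve unchanged problems. In NRPM, the old coordinates of $z$ are optimal in the old network after all these reductions are made together. Uniform continuity of the optimizers gives (6) in both cases.

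By the Arzelà–Ascoli theorem and uniqueness of solutions, (6) implies that $\xi^w\to x(\cdot)$ uniformly on $[0,T]$. Part 1 and nonexpansiveness of $\Phi^w_D$ now give
$$|\Phi_D^w(x)-G\bar x|=|\Phi^w_D(x^w(T))-\Phi^w_D(\bar x)|\le|x^w(T)-\bar x| .$$
Let $w\to0$ and then $T\to\infty$. ∎

**3) Proof of Lemma IV.5.** Take $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and put $\ell=\varepsilon^{-2}$. The network consists of three paths from the source $s$:
$$s-v_1-o_1,\qquad s-v_2-o_2,\qquad s-c_1-\dots-c_\ell-o_3 .$$

| Node | Payoff density | Capacity in Lemma II.2 with $c=-1$ |
|---|---|---|
| $s$ | $-y$ | $1$ |
| $v_1$ | $1-y/\varepsilon^5$ | $2\varepsilon^5$ |
| $v_2$ | $1-y/\varepsilon^4$ | $2\varepsilon^4$ |
| each $c_h$ | $1-y/\varepsilon^3$ | $2\varepsilon^3$ |
| $o_1$ | $2+4\varepsilon^{-5}-y$ | $1$ |
| $o_2,o_3$ | $3-y$ | $1$ |

The nodes $o_1,o_2,o_3$ are the targets for SSD, NBRD and NRPM, respectively. They are holders with limit $1$ and never lose mass. The interior nodes of the paths together contain at most $3\varepsilon$.

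For each dynamics, we find a time $T$ at which $x_s\le\varepsilon$ and the two wrong targets together contain at most $8\varepsilon$. From then on, at most $12\varepsilon$ lies outside the right target. So the steady state error is at most $24\varepsilon$, and taking $\varepsilon\le\delta/24$ proves the lemma.

*SSD.* We have $\delta_{sv_1}\le2$ and $\delta_{v_1o_1}\ge4\varepsilon^{-5}x_{v_1}$. Hence $x_{v_1}\le\varepsilon^5/2$ and $u_{v_1}(x_{v_1})\ge1/2$ at all times. It follows that $\delta_{v_1s}=0$ and $\delta_{sv_1}\ge x_s/2$, so $\int_0^\infty x_s\,dt\le2$. Thus $x_s(T)\le\varepsilon$ for some $T\le2/\varepsilon$.

The total inflow to $o_2$ and $o_3$ is at most $4(x_{v_2}+x_{c_\ell})\le16\varepsilon^3$. By time $T$ they receive at most $32\varepsilon^2\le8\varepsilon$.

*Facts common to NBRD and NRPM.* Each of $v_1,v_2,c_\ell$ allocates all its mass to the adjacent target. Let $T$ be the first time with $x_s\le\varepsilon$, allowing $T=\infty$ for now. Before $T$, Lemma II.2 gives $d_{ss}\ge\varepsilon-6\varepsilon^3>0$. So $\eta_s\le0$, and (3) gives
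$$q_{sv_2}\ge\varepsilon^4,\qquad q_{sc_1}\ge\varepsilon^3 . \tag{7}$$

*NBRD.* Before $T$, the derivative of $x_{v_2}+2x_{o_2}$ is $d_{sv_2}+x_{v_2}\ge\varepsilon^4$. Hence $T\le2\varepsilon^{-4}$.

For adjacent nodes $i,j$ among $c_1,\dots,c_\ell$, we have
$$d_{ij}\le\tfrac12[x_i-x_j]_+,\qquad x_i-d_{ii}\ge\tfrac12(x_i-x_j). \tag{8}$$
Indeed, if $d_{ij}>0$, then (3) gives $x_j+d_{ij}\le d_{ii}\le x_i-d_{ij}$. If $d_{ii}>0$, it gives $d_{ii}\le x_j+d_{ij}\le x_j+x_i-d_{ii}$. The remaining cases are immediate.

Put $\omega=2\varepsilon^5$. We claim that the bounds
$$x_{c_h}\le(2\ell-2h+1)\,\omega,\qquad h\in[\ell],$$
together with the capacities, define a positively invariant set. The bound for $h=1$ exceeds the capacity. If the bound for some $h\ge2$ is tight, then by (8) the inflow from $c_{h-1}$ is at most $\omega$, and there is no inflow from the next node. The outflow is at least $\omega$, by (8) if $h<\ell$ and directly if $h=\ell$. Nagumo's theorem proves the claim.

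In particular, $x_{c_\ell}\le2\varepsilon^5$. So $o_1$ and $o_3$ receive at most $4\varepsilon^5T\le8\varepsilon$ by time $T$.

*NRPM.* Put $m_h=\min\{\varepsilon^3,x_{c_1},\dots,x_{c_{h-1}}\}$. We claim that $z_{c_h}\ge m_h$ before $T$. For $h=1$, this is (7).

Suppose that the claim holds up to some $h<\ell$, but $z_{c_{h+1}}<m_{h+1}$. At $z$, node $c_{h+1}$ then has strictly higher density than both $c_h$ and the predecessor of $c_h$. For $h=1$, this uses $u_{c_2}(z_{c_2})>0\ge u_s(z_s)$. By (3), $c_h$ allocates everything to $c_{h+1}$. Hence $z_{c_{h+1}}\ge x_{c_h}\ge m_{h+1}$, a contradiction.

Let $H_h$ be the distribution function of a sum of $h$ independent exponential variables of mean one, with $H_0=1$. Then $\dot H_h=H_{h-1}-H_h$ and $H_h\le H_{h-1}$. Since $\dot x_{c_h}\ge m_h-x_{c_h}$, induction gives $x_{c_h}(t)\ge\varepsilon^3H_h(t)$ before $T$. As $\int_0^\infty(1-H_\ell)=\ell$, we obtain
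$$1\ge x_{o_3}(t)=\int_0^tx_{c_\ell}\ge\varepsilon^3(t-\ell)\qquad(t<T).$$
Thus $T\le2\varepsilon^{-3}$. By then, $o_1$ and $o_2$ receive at most $4\varepsilon^4T\le8\varepsilon$. ∎

**4) Proof of Theorem IV.6.** Statement 2 implies statement 1 by Corollary III.4 and closure under pointwise limits.

Conversely, let the $f_D$ be admissible and fix $\delta\in(0,1)$. Admissible maps and responses vanish at zero, so we may assume $K\ne\{0\}$ and ignore the zero state. Choose a finite $\delta$-net $x^1,\dots,x^k$ in $K\setminus\{0\}$. Lemma IV.2 gives circuits $C_D$ within $2\delta$ of $f_D$ on the net.

Start with $n$ disjoint selectors, each of accuracy $\delta/n$. Under dynamics $D$, the steady state from $x$ is within $\delta$ of the stored state that has mass $x_i$ on the holder $o_D$ of selector $i$. Use these $n$ holders as the input registers of $C_D$.

Attach the gates of the three circuits one at a time, as in Lemma IV.4. Only finitely many initial states and dynamics are involved. At each step we can therefore choose $w$ so that the error grows by an arbitrarily small amount for all of them. We make the total growth at most $\delta$.

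Under $D$, the steady state from $x^\alpha$ is now within $2\delta$ of a stored state. In that state, the final registers of $C_D$ have their correct contents and those of the other two circuits are empty. Give each final holder the label of its register, and give all other nodes label $1$. Then $|R_D-f_D|\le4\delta$ on the net. Both maps are nonexpansive, so $|R_D-f_D|\le6\delta$ on $K$.

All densities are affine, so the payoffs are quadratic. Finally, add a node of density $-2-y$ adjacent to all others. By Lemma II.2 with $c=-1$, it stays empty and receives no allocation. It makes the network connected without changing any solution that starts on the sources. ∎

**5) Proof of Corollary IV.7.** Sufficiency is Theorem III.3. For necessity, attach a gate to two isolated holders and apply part 1 of Lemma IV.4. For profiles $v,v'\ge0$ with $v+v'\le\mathbf 1$, we obtain
$$E(\min\{v+v',\theta\})+E([v+v'-\theta]_+)\le E(v)+E(v'). \tag{9}$$

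Taking $\theta=1$ shows that $E$ is subadditive. Taking $v'=0$ then shows that slicing a profile at any threshold preserves the sum of the values of $E$. In particular, $E(\lambda\mathbf 1_S)$ is additive and continuous in $\lambda$. So it equals $\lambda\varphi(S)$, where $\varphi(S)=E(\mathbf 1_S)$.

Slicing an arbitrary profile into its level sets now gives $E=\hat\varphi$. Finally, (9) with $v=\frac12\mathbf 1_S$, $v'=\frac12\mathbf 1_{S'}$ and $\theta=\frac12$ is the submodular inequality. ∎

### C. Proofs of the Results on Social Utility

**1) Proof of Theorem V.2.** *Necessity.* In a normalized network, let $y=\Phi_D(x)$ and $P_i=p_i-p_i(0)$. Lemma II.2 with $c=0$ gives $y\le\kappa$. On $[0,\kappa_i]$, both $P_i(s)$ and $s-P_i(s)$ are nondecreasing. For any $k$ initial states, subadditivity, (2) and Corollary III.4 give
$$\hat\varphi\Big(\sum_iP_i(\vec y_i)\Big)+\hat\varphi\Big(\sum_i\big(\vec y_i-P_i(\vec y_i)\big)\Big)\le\sum_i\hat\varphi(\vec y_i)\le\sum_i\hat\varphi(\vec x_i).$$
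This is (4) for $(\overline U_D,|x|-\overline U_D)$, and it passes to limits.

*Sufficiency.* Carry out the construction of Theorem IV.6 for $f_D=(g_D,|x|-g_D)$, stopping before the connecting node is added. Let $A_0$ be the largest value of $u_i(0)$ so far.

Attach one more gate, with threshold $1$, to all final holders with label $1$. Choose its parameter $A\ge A_0$ so large that $(A_0+3)/(A+7)\le\delta$, and then choose $w$ small. On the net, the steady state mass in its basin is $g_D(x)+O(\delta)$, and the other new nodes contain $O(\delta)$. The implied constants are absolute.

Add the connecting node, and replace every density $u$ by $(u+1)/(A+7)$. The network is now normalized and has the same steady states. All occupied strata have densities in $[0,1]$. These densities are at most $\delta$ in the old nodes and at least $1-\delta$ in the last basin. Hence $\overline U_D=g_D+O(\delta)$ on the net. Both functions are admissible utilities, so they are $1$-Lipschitz, and the estimate extends to $K$. ∎

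**2) Proof of Corollary V.3.** Let $\mathcal U$ be the set of admissible utilities on the simplex. It is convex and invariant under $g\mapsto1-g$. Therefore
$$\mathcal W=\bigcup_{\lambda>0}\lambda\big(\mathcal U-\tfrac12\big)$$
is an increasing union and a linear space.

For $c\in[0,1]^n$, subadditivity and homogeneity of $\hat\varphi$ show that $\langle c,x\rangle\in\mathcal U$. In particular, $\mathcal U$ contains the constants in $[0,1]$. By (2) and subadditivity, it also contains $\langle c,x\rangle^r/r$ for every integer $r\ge1$. These functions span the polynomials on the simplex, so $\mathcal W$ contains all polynomials.

By the Weierstrass theorem, we may assume that the $g_D$ are polynomials. Choose one $\lambda>0$ such that $\frac12+g_D/\lambda\in\mathcal U$ for all $D$. Theorem V.2 gives a connected network with quadratic payoffs whose utilities approximate these three functions within $\varepsilon/\lambda$. Replacing every density $u$ by $\lambda(u-\frac12)$ gives the required network. ∎
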